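# Online Scoring with Adversarially Delayed Information: Dimension-Free Minimax Regret for Random Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a system that scores agents on arrival, although part of each agent's context is revealed only later. The agents are independent draws from an unknown distribution. The delays are set by an adversary who sees every context, including hidden parts and future agents. If at most $\sigma$ contexts are pending at any time, the known dimension-free regret bounds are $O(\sqrt{\sigma T})$ for convex losses and $O(\sigma\log T)$ for strongly convex losses. We show that the minimax rates are
$$\Theta\big(\sqrt T+\sigma\sqrt{\log(eT/\sigma)}\big)\qquad\text{and}\qquad\Theta(\log T+\sigma).$$
Our algorithm needs no smoothness, uses $O(T)$ subgradients, and knows neither $T$ nor the delays. It extends to uniformly convex geometries, with matching lower bounds in $\ell_q$. The main step is a result on stochastic convex optimization: if an adversary inspects $n$ samples and removes $k$ of them, the optimal dimension-free excess risk is $\Theta(1/\sqrt n+k/n)$. Regularized empirical risk minimization misses this rate by a polynomial factor.

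## I. Introduction

Suppose a company gives each applicant a provisional score as soon as the multiple-choice part of a test is marked, while the essay goes to human graders. Graders rarely work in order of arrival. They skim the pile, finish the clear cases, and set aside the borderline or suspicious ones. Which essays are outstanding therefore depends on the scores the company is waiting for, and on what else is in the pile. The applicants form an ordinary random sample, but the graded applicants do not.

A similar situation arises when a platform fits a scoring rule to user submissions, and a moderator holds some of them back after looking through the whole collection. No record is forged, and few are missing at any moment, but the choice of the missing ones follows no reliable model. Both examples lead to the same question.

*Problem: When the agents are random and their delays are chosen with full knowledge of the data, how much accuracy does the system lose?*

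### A. Related Work and Our Contribution

Ghosh and Ramchandran [1] cast scoring with partly delayed contexts as an online convex game, with convex, strongly convex and Banach space versions. Their analysis belongs to a line of work on arbitrary loss sequences [2]–[6]. With total delay $D$ and at most $\sigma$ pending rounds, that line gives regret $O(\sqrt{T+D})$, which can be of order $\sqrt{\sigma T}$. For strongly convex losses it gives $O(\log T+\min\{\sigma\log T,\sqrt D\})$ [5].

For i.i.d. data and delays that do not depend on the data, delay is known to cost only an additive term [7], [8]. Outcome-dependent delays have been studied for finitely many arms [9], where each arm's mean can be estimated separately. The analogous argument for convex losses is uniform convergence, which costs a factor of $\sqrt d$ in dimension $d$ [10], [11]. Rates for robust stochastic convex optimization likewise depend on the dimension [12].

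Two dimension-free tools apply when $k$ of $n$ samples are withheld. Stability of regularized empirical risk minimization [10] gives excess risk $O(\sqrt{(k+1)/n})$, which again leads to regret $\sqrt{\sigma T}$. The reductions of [13], [14] neutralize an adaptive adversary by subsampling, but they keep a polynomially small part of the data and so lose the $1/\sqrt n$ rate. To our knowledge, the optimal rate was unknown in both the batch and the online problem. Our results are as follows.

- We determine the minimax excess risk under adversarial removal of samples, with no dependence on the dimension and no logarithmic factor (Theorem 1).
- We replace the total delay in the regret bound by $\sum_t\omega_t^2/t$, where $\omega_t$ counts the first $t/2$ agents that are still pending at time $t$. We also treat general norms and strongly convex losses (Theorems 2 and 3). The guarantee for arbitrary agents can be kept at the same time (Theorem 4).
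- We prove matching lower bounds for every nondecreasing concave limit on the number of pending agents (Theorem 5).
- We show that regularized empirical risk minimization is suboptimal for every value of its parameter (Theorem 6).

The proofs use several earlier ideas. Carmon, Livni and Yehudayoff [15] split a convex loss into a linear part and a nonnegative Bregman part, and bound the latter multiplicatively. The use of a random subsample against an adaptive adversary comes from [13], [14]. Our density-ratio step is a max-information argument [16], and our exchangeability step follows [17]. The inner optimizer is regularized dual averaging [18].

### B. System Model

In round $t$ an agent arrives with context $z_t=(x_t,y_t)$. The part $x_t$ is visible and $y_t$ is hidden. The system picks $w_t$ in a compact convex set $\mathcal K\subset\mathbb R^d$ and pays $f(w_t,z_t)$.

For example, $w$ may parametrize an influence function $\Phi_w$ that is affine in $w$, and $f(w,z)$ may be a convex increasing function of $\|\Phi_w(x)-y\|$. Taking $\Phi_w\equiv w$ gives the game of [1]. The regret is
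$$\mathrm{Reg}(T)=\sum_{t=1}^Tf(w_t,z_t)-\min_{w\in\mathcal K}\sum_{t=1}^Tf(w,z_t).$$

The hidden part $y_t$ is revealed at the end of round $t+\tau_t$, where $\tau_t\in\{0,1,\dots,\infty\}$. From then on the system can evaluate $f(\cdot,z_t)$ and its subgradients anywhere.

The adversary decides in each round which hidden parts to release. It knows the whole sequence $z_1,z_2,\dots$ and everything the system has done so far. It does not know the system's future coin tosses. We write
$$\sigma_t=\#\{s\le t:\ s+\tau_s>t\},\qquad \omega_t=\#\{s\le t/2:\ s+\tau_s>t\}$$
for the *backlog* and the number of *overdue* agents.

*Assumptions:* Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, an exponent $q\ge2$, and $p=q/(q-1)$.

**(A1)** The contexts are i.i.d. Each $f(\cdot,z)$ is convex and $L$-Lipschitz on $\mathbb R^d$, and $F(w)=\mathbb Ef(w,z)$ is finite. We put $F^*=\min_{\mathcal K}F$.

**(A2)** A continuous convex mirror map $\psi:\mathcal K\to[0,R^q]$ is given. Whenever $v$ minimizes $\langle\theta,\cdot\rangle+\psi$ over $\mathcal K$,
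$$\langle\theta,w-v\rangle+\psi(w)-\psi(v)\ge\tfrac1q\|w-v\|^q\qquad\text{for all }w\in\mathcal K.$$

For $q=2$, every $1$-strongly convex map with range in $[0,R^2]$ satisfies (A2). In the Euclidean case we take half the squared distance to a fixed point. On the $\ell_q$ ball of radius $R/2$ one can take $\psi=2^{q-2}\|\cdot\|_q^q/q$. See [19] for the generality of such maps.

Let $w_0$ minimize $\psi$. By (A2), $\|w-w_0\|\le q^{1/q}R$ on $\mathcal K$, so $\mathcal K$ has diameter at most $3R$. Throughout, $C$ and $c$ denote positive constants that depend only on $q$.

## II. Score Estimation from a Censored Batch

We begin with a single batch. The adversary sees all contexts and withholds a set $J\subseteq[n]$, where $n=4m$. The system must output one good parameter. Proofs for this and the later sections are in the Appendix.

**Algorithm 1: Shuffled Dual Averaging**

1. Input: the contexts $z_s$ for $s\in[n]\setminus J$, and $\lambda>0$.
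2. If $|J|>m$, return $u=w_0$.
3. Draw a uniform permutation $\pi$ of $[n]$. List the available contexts in the order of $\pi$ as $\tilde z_1,\tilde z_2,\dots$
4. For $i=1,\dots,m$, with $A_i=i(i+1)/2$, compute
$$u_i=\arg\min_{w\in\mathcal K}\Big\{\sum_{s<i}s\langle g_s,w\rangle+\lambda A_i\psi(w)\Big\},\qquad g_i\in\partial f(u_i,\tilde z_i).$$
5. Return $u=A_m^{-1}\sum_{i\le m}i\,u_i$.

The subgradients come from a fixed measurable selection.

For $\lambda\ge0$, let $h(w,z)=f(w,z)+\lambda\psi(w)$. Let $v=v_\lambda$ minimize $F+\lambda\psi$ over $\mathcal K$, and put
$$\Delta(w)=(F+\lambda\psi)(w)-(F+\lambda\psi)(v).$$

For finite convex integrands, every element of $\partial F(v)$ is the mean of a measurable selection from $\partial f(v,z)$ [20]. By optimality of $v$, we can therefore choose $g(z)\in\partial f(v,z)$ with mean $\bar g$ such that $v$ minimizes $\langle\bar g,\cdot\rangle+\lambda\psi$ over $\mathcal K$. Define
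$$\begin{aligned}
\xi(z)&=g(z)-\bar g,\\
B(w,z)&=f(w,z)-f(v,z)-\langle g(z),w-v\rangle,\\
H(w)&=\langle\bar g,w-v\rangle+\lambda\psi(w)-\lambda\psi(v),
\end{aligned}$$
and let $\bar B(w)$ be the mean of $B(w,\cdot)$. Then
$$h(w,z)-h(v,z)=B(w,z)+H(w)+\langle\xi(z),w-v\rangle,\qquad\Delta=\bar B+H,\tag{1}$$
$$0\le B(w,z)\le2L\|w-v\|,\qquad H(w)\ge\tfrac\lambda q\|w-v\|^q,\qquad\|\xi(z)\|_*\le2L.\tag{2}$$
All these objects depend on $\lambda$.

The difficulty is that $J$ can encode information about the remaining samples. A sample that the optimizer has not yet used is then no longer a fair test of its iterate. We show that this leak is $O(|J|)$ bits, which in general would cost $\sqrt{|J|/n}$.

Decomposition (1) avoids the square root. The term $B$ is nonnegative, so a multiplicative estimate suffices and the leak costs only $|J|/n$. The term in $\xi$ is linear, so after shuffling it is governed by one sample mean, which $J$ moves by $O(|J|/n)$.

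The next lemma makes this precise. For later use, it also lets the adversary influence $\lambda$.

**Lemma 1.** *Fix $\lambda_0>0$. Let $J\subseteq[n]$ and a bounded integer $l\ge0$ depend arbitrarily on all the contexts, and let $\pi$ be independent of the contexts and $(J,l)$ jointly. Run Algorithm 1 with $\lambda=2^l\lambda_0$. Put $k=|J|$ and*
$$\mathcal E=\frac{L^p}{n^p}\Big(\frac n{\lambda_0^{p-1}}+\mathbb E\frac{k^p}{\lambda^{p-1}}\Big).$$
*Then*
$$\text{(a)}\ \ \mathbb E\,\Delta(u)\le C\mathcal E,\qquad\text{(b)}\ \ \mathbb E\max_{0\le N\le4n}\sum_{t=4n+1}^{4n+N}\big[h(u,z_t)-h(v,z_t)\big]\le Cn\mathcal E.$$

**Theorem 1.** *Suppose at most $k\le n$ contexts are withheld. Algorithm 1 with $\lambda=LR^{1-q}(n^{1/p}+k)/n$ satisfies*
$$\mathbb EF(u)-F^*\le CLR\Big(n^{-1/q}+\frac kn\Big).$$
*On the ball of radius $R/2$ in $\ell_q^{2n}$, no algorithm improves this by more than a constant factor.*

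Thus, in Euclidean space, the adversarial removal of $\sqrt n$ samples does not change the order of the risk.

## III. Online Scoring with Adversarial Delay

### A. Convex Losses in General Normed Spaces

The online algorithm refits once each time the number of agents doubles.

**Algorithm 2: Shuffled Replay with Adversarial Delay**

1. Input: $L$, $R$ and $\psi$. Play $w_0$ in rounds $1,\dots,16$.
2. For $j=2,3,\dots$, put $n_j=2^j$. At the start of round $4n_j+1$:
   - Let $J_j$ be the pending agents among the first $n_j$, and let $k_j=|J_j|$.
   - Set $\beta_j=\big(n_j+\sum_{i=2}^jk_i^p\big)^{1/p}$ and $l_j=\lfloor\log_2(\beta_j/n_j^{1/p})\rfloor$.
   - Run Algorithm 1 on $[n_j]\setminus J_j$ with $\lambda_j=2^{l_j}LR^{1-q}n_j^{-1/q}$.
   - Play its output in rounds $4n_j+1,\dots,8n_j$.

**Theorem 2.** *Under (A1) and (A2), for every adversary and every $T$, Algorithm 2 satisfies*
$$\mathbb E\max_{0\le T'\le T}\mathrm{Reg}(T')\le CLR\;\mathbb E\Big(T+\sum_{t=1}^T\frac{\omega_t^p}t\Big)^{1/p}.$$

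**Remark 1.** Take $q=2$ and $L=R=1$.

- Since $\omega_t\le\min\{\sigma_t,t/2\}$ and $\sum_{t\le T}\sigma_t\le D=\sum_{t\le T}\tau_t$, the bound is always $O(\sqrt{T+D})$.
- If every delay is at most $\tau$, then $\omega_t=0$ for $t\ge2\tau$, and the regret is $O(\sqrt T+\tau)$.
- If the backlog is at most $\sigma\le T$, the regret is $O(\sqrt T+\sigma\sqrt{\log(eT/\sigma)})$. Summing Theorem 1 over the epochs would give $\sigma\log(eT/\sigma)$. The gain comes from telescoping the regularization bias across epochs.

**Remark 2.** Algorithm 2 computes at most $T/8$ subgradients. It must be able to compute them after the hidden part arrives. With one subgradient per round, returned $\tau$ rounds after the query, the optimization error for nonsmooth losses is $\Omega(\sqrt{\tau/T})$ in high dimension [21].

**Remark 3.** Replacing the output of Algorithm 1 by its average over $\pi$ makes the method deterministic, though inefficient. By convexity, Theorem 2 still holds. Hence the rate does not depend on keeping anything secret from the adversary.

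### B. Strongly Convex Losses

Now let $q=2$, and let the loss that is paid be $f(w,z)+\gamma\psi(w)$, with regret defined accordingly. In Euclidean space this covers every $\gamma$-strongly convex loss that is $G$-Lipschitz on $\mathcal K$. Indeed, $\mathcal K$ then has diameter at most $4G/\gamma$, so subtracting $\frac\gamma2\|w-w_0\|^2$ leaves a convex $5G$-Lipschitz function, which extends to $\mathbb R^d$.

**Theorem 3.** *With $\lambda_j=\gamma$ for all $j$, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le C\frac{L^2}\gamma\Big(\log(eT)+\mathbb E\sum_{t=1}^T\frac{\omega_t^2}{t^2}\Big).$$
*For backlog at most $\sigma$, this is $O\big(\frac{L^2}{\gamma}(\log(eT)+\sigma)\big)$.*

### C. Keeping the Guarantee for Arbitrary Agents

The guarantees of [1] make no distributional assumption. That protection can be retained.

**Theorem 4.** *In the Euclidean case, suppose $T$ and a bound $D\ge\sum_{t\le T}\tau_t$ are known. One algorithm has regret at most $CLR\sqrt{T+D}$ on every sequence of contexts, and has expected regret at most twice the bound of Theorem 2 on i.i.d. contexts.*

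## IV. Lower Bounds

Theorems 2 and 3 cannot be improved, even against an adversary who fixes each delay on arrival and does not see the future.

**Theorem 5.** *Let $0\le b_t\le t$, with $b_t$ nondecreasing and $b_t/t$ nonincreasing, and let $d\ge T$. In each setting below, for every randomized algorithm, there are a distribution and an adversary with $\sigma_t\le b_t$ for all $t$ such that the stated bound holds.*

*(a) Let $\mathcal K$ be the $\ell_q$ ball of radius $R/2$, and let $f(w,z)=L|\langle x,w\rangle-y|$ with $\|x\|_p\le1$. Then*
$$\mathbb E\,\mathrm{Reg}(T)\ge cLR\Big(T+\sum_{t\le T}b_t^p/t\Big)^{1/p}.$$

*(b) Let $\mathcal K$ be the Euclidean ball of radius $L/\gamma$, and let the loss be $\frac\gamma2\|w-y\|^2$ with $y\in\mathcal K$. Then*
$$\mathbb E\,\mathrm{Reg}(T)\ge c\frac{L^2}\gamma\Big(\log(eT)+\sum_{t\le T}b_t^2/t^2\Big).$$

**Remark 4.** Take $b_t=\min\{\sigma,t\}$ with $1\le\sigma\le T$, and write $V(n)=LRn^{1/p}$ for the rate without delay. In setting (a), the minimax regret is
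$$\Theta\big(V(T)+\sigma V(\log(eT/\sigma))\big).$$
Adversarial agents can force order $\sigma V(T/\sigma)$ by repeating each loss $\sigma$ times [2]. With random agents, the number of such repeated moves falls from $T/\sigma$ to its logarithm.

### A. Comparison with a Naive Estimator

The obvious alternative is to minimize the average loss over the contexts that have arrived. For quadratic loss this is the sample mean considered in [1]. With regularization, the estimator is
$$\hat w_\lambda=\arg\min_{w\in\mathcal K}\Big\{\frac1{n-|J|}\sum_{s\in[n]\setminus J}f(w,z_s)+\frac\lambda2\|w\|_2^2\Big\}.$$
It is rate-optimal when nothing is withheld [10].

**Theorem 6.** *Let $8\le k\le\sqrt n$. There are a compact convex subset of a Euclidean unit ball, a convex $3$-Lipschitz loss and a distribution with the following property. With probability at least $1/2$, some set $J$ of size $k$ makes*
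$$F(\hat w_\lambda)-F^*\ge\frac{\lfloor k/8\rfloor^{1/4}}{16\sqrt n}\qquad\text{for all }\lambda>0.$$

For $k\approx\sqrt n$ this is of order $n^{-3/8}$, whereas Algorithm 1 attains $n^{-1/2}$.

## V. Conclusion and Future Work

We have determined the dimension-free minimax regret for scoring random agents whose hidden contexts are delayed by a fully informed adversary. The delay adds a term to the regret, and this term is within a factor $O(\sqrt{\log T})$ of the backlog in Euclidean space.

Two questions remain. The delay term in Theorem 5(a) uses about $\log T$ coordinates, and we do not know its exact order in smaller dimension. Also, our proofs need convexity and access to a loss after its context arrives, so they do not cover nonconvex losses or bandit feedback.

## Appendix

### A. Two Preliminary Lemmas

We use Young's inequality in the form
$$s\rho\le\tfrac aq\rho^q+s^p/a^{p-1}\qquad(s,\rho\ge0,\ a>0).\tag{3}$$
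Let $\Psi_a(\theta)=\max_{w\in\mathcal K}\{\langle\theta,w\rangle-a\psi(w)\}$, with maximizer $w_\theta$. By (A2) and (3),
$$\Psi_a(\theta+\eta)\le\Psi_a(\theta)+\langle\eta,w_\theta\rangle+\|\eta\|_*^p/a^{p-1}.\tag{4}$$

**Lemma 2.** *Let $H$ equal $a\psi$ plus an affine function, where $a>0$ and $\min_{\mathcal K}H=H(v)=0$. Put*
$$\Lambda(\theta)=\max_{w\in\mathcal K}\{\langle\theta,w-v\rangle-H(w)\}.$$
*If $S_1,S_2,\dots$ are the partial sums of i.i.d. centered vectors of dual norm at most $b$, then*
$$\mathbb E\max_{i\le N}\Lambda(S_i)\le2N(2b)^p/a^{p-1}.$$

*Proof.* The function $\Lambda$ is convex and nonnegative, and $\Lambda(0)=0$. By Jensen's inequality, we may replace $S_i$ by $\tilde S_i=S_i-S_i'$, where $S'$ is an independent copy of $S$.

Reflect the increments after the first time $\Lambda(\tilde S_i)$ exceeds a level $s$. This preserves the law. By convexity, $\Lambda$ exceeds $s$ at the original or at the reflected endpoint. Hence $\mathbb E\max_i\Lambda(\tilde S_i)\le2\,\mathbb E\Lambda(\tilde S_N)$.

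Finally, $\Lambda$ is a translate of $\Psi_a$ plus an affine function. By (4), each centered increment raises its expectation by at most $(2b)^p/a^{p-1}$. ∎

Now take the setting of Lemma 1, and let $\Lambda$ correspond to the function $H$ in (1). Let $\Gamma_i$ be the partial sums of $\xi$ along a sequence of at most $4n$ i.i.d. contexts. Both $\Lambda$ and $\xi$ depend on the random index $l$. Since $\Lambda\ge0$, we can bound the term for the realized $l$ by the sum over all its possible values. Lemma 2 makes that sum geometric, so for every fixed $\alpha$ with $|\alpha|\le8/n$,
$$\mathbb E\max_i\Lambda(\alpha\Gamma_i)\le C\mathcal E.\tag{5}$$

Write $\mathbb E'[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1\{k\le m\}]$.

**Lemma 3.** *Let $X=\chi_l(\tilde z_1,\dots,\tilde z_{2m},z_{n+1},z_{n+2},\dots)$. Suppose that, for each fixed value of $l$, we have $\mathbb Ee^{\chi_l}\le1$ when the arguments are i.i.d. contexts. Then*
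$$\mathbb E'\,\frac{\big(L(X_++k)/n\big)^p}{\lambda^{p-1}}\le C\mathcal E.$$

*Proof.* Fix $k'\le m$ and $l'\ge0$. Condition on the contexts and on $(J,l)$, with $k=k'$. The indices of $\tilde z_1,\dots,\tilde z_{2m}$ equal any given tuple of distinct indices with probability at most $\prod_{i=0}^{2m-1}(n-k'-i)^{-1}$.

For a fixed tuple, the arguments of $\chi_{l'}$ are unconditionally i.i.d. Summing over tuples, and dropping the indicator inside each expectation, gives
$$\mathbb E\big[e^X\mathbf 1\{k=k',\,l=l'\}\big]\le\prod_{i=0}^{2m-1}\frac{n-i}{n-k'-i}\le\Big(1+\frac{k'}m\Big)^{2m}\le e^{2k'}.$$
Summing over $k'$ and $l'$ yields $\mathbb E'e^{X-3k-l}\le3$. Hence $Y=(X-3k-l)_+$ has $\mathbb E'Y^p\le C$. The claim follows from $X_++k\le4k+l+Y$, together with $\lambda\ge\lambda_0$ and $l^p2^{-l(p-1)}\le C$. ∎

We will also use that a random variable $U\in[0,1]$ with mean $\mu$ satisfies
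$$\mathbb Ee^{\mu/2-U}\le1,\qquad\mathbb Ee^{U-2\mu}\le1.\tag{6}$$
These follow from $e^{-s}\le1-s/2$ and $e^s\le1+2s$ on $[0,1]$.

### B. Proof of Lemma 1

*Step 1: the inner regret.* Suppose $k\le m$, and put $\theta_i=-\sum_{s\le i}sg_s$. The point $u_i$ is the maximizer defining $\Psi_{\lambda A_i}(\theta_{i-1})$. Therefore
$$\Psi_{\lambda A_i}(\theta_{i-1})\le\Psi_{\lambda A_{i-1}}(\theta_{i-1})-i\lambda\psi(u_i).$$
Combining this with (4) gives
$$\Psi_{\lambda A_i}(\theta_i)\le\Psi_{\lambda A_{i-1}}(\theta_{i-1})-i\big[\langle g_i,u_i\rangle+\lambda\psi(u_i)\big]+\frac{(iL)^p}{(\lambda A_i)^{p-1}}.$$
Sum over $i$, using $\Psi_0(0)=0$ and $\Psi_{\lambda A_m}(\theta_m)\ge\langle\theta_m,v\rangle-\lambda A_m\psi(v)$. Convexity of $f$ and $A_i\ge i^2/2$ then give
$$\sum_{i\le m}i\,\big[h(u_i,\tilde z_i)-h(v,\tilde z_i)\big]\le\frac{2L^pm^{3-p}}{\lambda^{p-1}}\le CA_m\mathcal E.\tag{7}$$

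*Step 2: from the next sample to the population.* We claim that, for each $i\le m$,
$$\mathbb E'\big[h(u_i,\tilde z_i)-h(v,\tilde z_i)\big]\ge\tfrac12\mathbb E'\Delta(u_i)-C\mathcal E.\tag{8}$$

Condition on all contexts, on $(J,l)$, and on the first $i-1$ listed indices. This fixes $u_i$. Let $I$ be the set of available indices not yet listed, so that $|I|=n-k-i+1\ge2m$. Each of $\tilde z_i,\tilde z_{m+1},\dots,\tilde z_{2m}$ has an index that is uniform on $I$. By (1), the left side of (8) equals
$$\mathbb E'\Big[\frac1m\sum_{s=m+1}^{2m}B(u_i,\tilde z_s)+H(u_i)+\frac1{|I|}\sum_{s\in I}\langle\xi(z_s),u_i-v\rangle\Big].\tag{9}$$

Put $\rho=\|u_i-v\|$ and
$$X=\sum_{s=m+1}^{2m}\frac{\bar B(u_i)/2-B(u_i,\tilde z_s)}{2L\rho},$$
with $X=0$ if $\rho=0$. The first term in (9) equals $\bar B(u_i)/2-2L\rho X/m$. The point $u_i$ is a function of $l$ and $\tilde z_1,\dots,\tilde z_{i-1}$ only. So (2) and (6) show that Lemma 3 applies to $X$.

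For the last term in (9), note that $I$ is obtained from $\{\pi(i),\dots,\pi(n)\}$ by removing exactly $k$ elements. Let $\Gamma=\sum_{s=i}^n\xi(z_{\pi(s)})$. That term is therefore at least
$$-\frac{\langle-\Gamma,u_i-v\rangle_+}{2m}-\frac{Lk}m\rho\ \ge\ -\frac14H(u_i)-\frac14\Lambda\Big(-\frac{2\Gamma}m\Big)-\frac{Lk}m\rho.$$
Since $\pi$ is independent of the contexts, $z_{\pi(i)},\dots,z_{\pi(n)}$ are i.i.d. Thus (5) bounds the expectation of the $\Lambda$ term.

By (2) and (3), the two terms proportional to $\rho$ satisfy
$$\frac{L(2X_++k)}m\rho\le\frac14H(u_i)+C\frac{\big(L(X_++k)/n\big)^p}{\lambda^{p-1}}.$$
Substitute these estimates into (9) and apply Lemma 3. What remains is at least $\frac12\mathbb E'[\bar B(u_i)+H(u_i)]-C\mathcal E$, which proves (8).

*Step 3: part (a).* Inequalities (7) and (8), with convexity of $\Delta$, give $\mathbb E'\Delta(u)\le C\mathcal E$. If $k>m$, then $u=w_0$, and (A2) and (3) give
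$$\Delta(w_0)\le L\|v-w_0\|-\tfrac\lambda q\|v-w_0\|^q\le\frac{L^p}{\lambda^{p-1}}\le\frac{(4Lk/n)^p}{\lambda^{p-1}}.$$
This proves (a).

*Step 4: part (b).* Let $\Gamma_N=\sum_{t=4n+1}^{4n+N}\xi(z_t)$. Since $B$ and $H$ are nonnegative, (1) bounds the maximum in (b) by
$$\sum_{t=4n+1}^{8n}B(u,z_t)+5nH(u)+n\max_N\Lambda(\Gamma_N/n).$$
Put $\rho=\|u-v\|$ and
$$X=\sum_{t=4n+1}^{8n}\frac{B(u,z_t)-2\bar B(u)}{2L\rho},$$
again with $X=0$ if $\rho=0$. By (2) and (3),
$$\sum_{t=4n+1}^{8n}B(u,z_t)\le8n\bar B(u)+nH(u)+Cn\frac{(LX_+/n)^p}{\lambda^{p-1}}.$$
On $\{k\le m\}$, Lemma 3 applies to $X$ by (6). On $\{k>m\}$, we have $X\le4n\le16k$. So the last term has expectation at most $Cn\mathcal E$. The terms in $\bar B$ and $H$ total at most $8n\Delta(u)$. Part (a) and (5) complete the proof. ∎

### C. Proof of Theorem 1

Apply Lemma 1 with $l=0$, and put $\kappa=(n^{1/p}+k)/n$. Since $(p-1)(q-1)=1$, we have $\mathcal E\le LR\kappa$. Also,
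$$F(u)-F^*\le\Delta(u)+\lambda R^q=\Delta(u)+LR\kappa.$$
This gives the upper bound.

For the lower bound, take $f(w,z)=L|\langle x,w\rangle-y|$ and $y=\langle x,w^*\rangle$, where the coordinates of $w^*$ have independent uniform signs. Then $F^*=0$. If no available sample has $x=e_j$, any output errs on coordinate $j$ by at least $|w_j^*|$ on average. We use two distributions.

- Let $x$ be uniform on $e_1,\dots,e_{2n}$, with $|w_j^*|=\frac R2(2n)^{-1/q}$. At least half of the coordinates are unseen, so the excess risk is at least $cLRn^{-1/q}$.
- Let $x=e_1$ with probability $k/(2n)$ and $x=0$ otherwise, with $w^*=\pm\frac R2e_1$. By Markov's inequality, all occurrences of $e_1$ can be withheld with probability at least $1/2$. The excess risk is at least $LRk/(8n)$. ∎

### D. Proof of Theorem 2

Only epochs with $4n_j<T$ matter. For $2n_j<t\le4n_j$ we have $k_j\le\omega_t$. Hence, for all these epochs,
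$$\beta_j\le\beta:=\Big(T+2\sum_{t\le T}\omega_t^p/t\Big)^{1/p}.$$
We first compare the system with $v_0$, a minimizer of $F$. The first 16 rounds cost at most $48LR$.

*Step 1: the regularization path.* For $\lambda>0$ and $u\in\mathcal K$, the definitions give
$$\begin{aligned}
F(u)+\lambda\psi(u)&\le F(v_{2\lambda})+\lambda\psi(v_{2\lambda})+\Delta(u),\\
F(v_{2\lambda})+2\lambda\psi(v_{2\lambda})&\le F(u)+2\lambda\psi(u).
\end{aligned}$$
Adding twice the first inequality to the second yields $F(u)\le F(v_{2\lambda})+2\Delta(u)$.

Define
$$\phi(s)=\min_{w\in\mathcal K}\{s(F(w)-F^*)+\psi(w)\}.$$
This function is nondecreasing and takes values in $[0,R^q]$. The point $v_{2\lambda}$ attains $\phi(1/(2\lambda))$ and is a candidate for $\phi(1/(4\lambda))$. Therefore
$$F(u)-F^*\le2\Delta(u)+4\lambda\,\delta(\lambda),\qquad\delta(\lambda):=\phi\big(\tfrac1{2\lambda}\big)-\phi\big(\tfrac1{4\lambda}\big).\tag{10}$$

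*Step 2: one epoch.* Drop the index $j$. For $0\le N\le4n$, with sums running over $4n<t\le4n+N$, put
$$M_{l,N}=\sum_t\big[f(v_\lambda,z_t)-f(v_0,z_t)-F(v_\lambda)+F^*\big].$$
We have the identity
$$\sum_t[f(u,z_t)-f(v_0,z_t)]=\sum_t[h(u,z_t)-h(v_\lambda,z_t)]+N\big[F(u)-F^*-\Delta(u)\big]+M_{l,N}.\tag{11}$$

For a fixed value of $l$, the summands of $M_{l,N}$ are i.i.d., centered, and lie in an interval of length $6LR$. Hoeffding's lemma and Doob's $L^2$ inequality give
$$\mathbb E\max_N\exp\big(M_{l,N}/(LR\sqrt n)\big)\le C.$$
Sum over the values of $l$ with weights $e^{-l}$, and apply Jensen's inequality. For the random index $l$, this gives
$$\mathbb E\max_NM_{l,N}\le CLR\sqrt n\,(1+\mathbb El).$$

The permutation of epoch $j$ is drawn after $(J_j,l_j)$ is determined. So Lemma 1 applies, with $\lambda_0=LR^{1-q}n_j^{-1/q}$. By construction,
$$\tfrac12LR^{1-q}\beta_j\le n_j\lambda_j\le LR^{1-q}\beta_j,$$
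and hence
$$n_j\mathcal E\le CLR\big(n_j^{1/p}+\mathbb E[k_j^p/\beta_j^{p-1}]\big).$$
Using (10), Lemma 1 and $\sqrt{n_j}\le n_j^{1/p}$, the expected maximum of (11) over $N$ is at most
$$CLR\;\mathbb E\Big[n_j^{1/p}(1+l_j)+\frac{k_j^p}{\beta_j^{p-1}}\Big]+16\,\mathbb E\big[n_j\lambda_j\,\delta(\lambda_j)\big].\tag{12}$$

*Step 3: summing the epochs.* We bound each of the three sums on every sample path.

First, $1+l_j\le3(\beta/n_j^{1/p})^{1/2}$. The numbers $n_j^{1/p}$ grow geometrically and are at most $\beta$. So $\sum_jn_j^{1/p}(1+l_j)\le C\beta$.

Second, put $S_j=\sum_{i\le j}k_i^p\le\beta_j^p$. Concavity gives $k_j^p/\beta_j^{p-1}\le p\,(S_j^{1/p}-S_{j-1}^{1/p})$. These terms sum to at most $p\beta$.

Third, put $\mu=LR^{1-q}\beta$. For $i\ge0$, consider the epochs with $2^{-i-1}\mu<n_j\lambda_j\le2^{-i}\mu$. For each of them,
$$\Big[\frac1{4\lambda_j},\frac1{2\lambda_j}\Big]\subseteq\Big[\frac{2^{j+i-2}}\mu,\frac{2^{j+i}}\mu\Big].$$
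As $j$ varies, the intervals on the right cover each interval $[2^r/\mu,2^{r+1}/\mu]$ at most twice. So the increments $\delta(\lambda_j)$ in this group sum to at most $2R^q$. Summing over $i$,
$$\sum_jn_j\lambda_j\,\delta(\lambda_j)\le4\mu R^q=4LR\beta.$$
Thus (12) sums to at most $CLR\,\mathbb E\beta$.

*Step 4: the best point in hindsight.* Use (1) with $\lambda=0$, and let $\Gamma_N=\sum_{t\le N}\xi(z_t)$. Let $\Lambda$ be the function of Lemma 2 for $a(\psi-\psi(w_0))$. For every $w\in\mathcal K$,
$$\sum_{t\le N}[f(v_0,z_t)-f(w,z_t)]\le\langle\Gamma_N,v_0-w\rangle\le\Lambda(\Gamma_N)+\Lambda(-\Gamma_N)+2aR^q.$$
Take $a=LR^{1-q}T^{1/p}$. By Lemma 2, the expected maximum of the right side over $N\le T$ is at most $CLRT^{1/p}$. Adding this to Step 3 proves the theorem. ∎

### E. Proof of Theorem 3

Here the loss is $h$ with $\lambda=\gamma$, and $v=v_\gamma$ is the same in all epochs. By (A2) and (3), each of the first 16 rounds costs at most $L^2/\gamma$ relative to $v$.

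By Lemma 1(b) with $l=0$, epoch $j$ costs at most
$$C\frac{L^2}\gamma\Big(1+\frac{\mathbb Ek_j^2}{n_j}\Big)$$
relative to $v$, even if the horizon cuts it short. There are at most $\log_2T$ epochs, and
$$\frac{k_j^2}{n_j}\le8\sum_{2n_j<t\le4n_j}\frac{\omega_t^2}{t^2}.$$

It remains to compare $v$ with the best point in hindsight. With $\Gamma_T=\sum_{t\le T}\xi(z_t)$, (1) gives
$$\max_{w\in\mathcal K}\sum_{t\le T}[h(v,z_t)-h(w,z_t)]\le T\Lambda(-\Gamma_T/T).$$
By Lemma 2, this has expectation at most $CL^2/\gamma$. ∎

### F. Proof of Theorem 4

Delayed online gradient descent, tuned with $T+D$, has regret $O(LR\sqrt{T+D})$ on every sequence of at most $T$ losses with total delay at most $D$ [4]. Choose $Q=CLR\sqrt{T+D}$ to exceed both this bound and $3LR(1+\sqrt{2D})$.

Run Algorithm 2. After each round, compute the regret restricted to the agents whose contexts have arrived. The first time it exceeds $2Q$, switch permanently to a fresh copy of delayed gradient descent.

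The pending agents have delays at least $1,2,\dots,\sigma_t$, so $\sigma_t\le\sqrt{2D}$. The computed regret is therefore within $Q$ of $\mathrm{Reg}(t)$. If no switch occurs, then $\mathrm{Reg}(T)\le3Q$. If the switch occurs after round $t$, then $Q<\mathrm{Reg}(t)\le4Q$, and
$$\mathrm{Reg}(T)\le\mathrm{Reg}(t)+Q\le\min\{5Q,\ 2\,\mathrm{Reg}(t)\}.$$

So the regret is always at most $5Q$. It is also at most twice the running maximum of the regret of Algorithm 2, continued virtually after the switch. Theorem 2 bounds that maximum. ∎

### G. Proof of Theorem 5

In each part it suffices to prove the two terms separately, and to prove them on average over a random choice of distribution.

*The terms without delay.* For (a), let $x$ be uniform on $e_1,\dots,e_T$ and $y=\langle x,w^*\rangle$, where $w_j^*=\pm\frac R2T^{-1/q}$ with independent uniform signs. Each round shows a new coordinate with probability at least $1/e$. The regret is therefore at least $cLRT^{1/p}$.

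For (b), let $x$ be constant and $y=\pm(L/\gamma)e_1$, with a uniform prior on the probability of the plus sign. The Bayes squared error for this probability in round $t$ is $1/(6(t+1))$. Summing over $t$ gives regret at least $c(L^2/\gamma)\log(eT)$.

*The adversary.* For $0\le j\le M=\lfloor\log_2T\rfloor$, put $a_j=b_{2^j}/2^j$, and put $a_{M+1}=0$. An agent has type $j$ with probability
$$\theta_j=(a_j-a_{j+1})/12,$$
and otherwise has no type. An agent of type $j$ arriving at time $t<2^j$ is held until the end of round $2^j$, unless this would make $\sigma_t>b_t$. In that case it is released at once, and we call type $j$ *exposed*. All other agents are released at once. Since $b_t$ is nondecreasing, $\sigma_t\le b_t$ always.

Let $W_t$ count the agents before round $t$ whose type $i$ has $2^i>t$. Since $b_t/t$ is nonincreasing, $W_t$ is binomial with mean at most $b_t/12$. Hence
$$\mathbb P(W_t+1>b_t)\le e^{1-b_t}\,\mathbb Ee^{W_t}\le e^{1-b_t/2}.$$
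For $t<2^j$ we have $b_t\ge ta_j\ge12t\theta_j$. So type $j$ is exposed with probability at most
$$\sum_{t\ge1}\theta_je^{1-6t\theta_j}\le e/6<1/2.$$

Give the types independent uniform signs $\varepsilon_j$, which will enter only through the hidden parts. The delays depend only on the types. Thus, in a round $t\le2^j$ before which type $j$ has not been exposed, the system's choice is independent of $\varepsilon_j$.

*Part (a).* An agent of type $j$ has $(x,y)=(e_{j+1},\varepsilon_jr_j)$, where $r_j\ge0$ and $\|r\|_q=R/2$. Other agents have $(x,y)=(0,0)$. Some point of $\mathcal K$ has zero loss. The type of agent $t$ is independent of earlier exposures, so
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac L2\sum_j2^j\theta_jr_j.$$
The best choice of $r$ makes this $\frac{LR}4\|(2^j\theta_j)_j\|_p$.

Now $b_{2^j}=12\sum_{i\ge j}2^{j-i}(2^i\theta_i)$. The triangle inequality therefore gives
$$\|(b_{2^j})_j\|_p\le24\,\|(2^j\theta_j)_j\|_p.$$
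Finally, $b_t\le2b_{2^j}$ for $2^j\le t<2^{j+1}$, so $\sum_{t\le T}b_t^p/t\le2^p\sum_jb_{2^j}^p$. This proves (a).

*Part (b).* Let $x$ be constant. An agent of type $j$ has $y=(L/\gamma)\varepsilon_je_{j+1}$, and other agents have $y=0$. Let $\bar y$ be the mean of $y$ given the signs. Given the signs, $w_t$ is independent of $y_t$. Hence
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac\gamma2\sum_t\mathbb E\|w_t-\bar y\|^2\ge\frac{L^2}{4\gamma}\sum_j2^j\theta_j^2.$$
Since $2^{j/2}a_j=12\sum_{i\ge j}2^{(j-i)/2}(2^{i/2}\theta_i)$, the triangle inequality gives
$$\sum_j2^j\theta_j^2\ge c\sum_j2^ja_j^2\ge c\sum_{t\le T}b_t^2/t^2.$$
This proves (b). ∎

### H. Proof of Theorem 6

The adversary trims the sample to a codeword of an error-correcting code. Each codeword leads the estimator into a direction that is free on the sample and costly on the population. Directions of this kind go back to [10], [11].

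*The code.* Let $z$ be uniform on $[U]$, where $U=4n^2$. Put
$$\delta=\lfloor k/8\rfloor,\qquad\ell=\Big\lfloor\log_2\binom nk\Big\rfloor-3.$$
Give each element of $[U]$ an independent uniform label in $\mathbb F_2^\ell$. Call a set *null* if its labels sum to zero. We bound three failure probabilities.

- The $n$ samples fail to be distinct with probability at most $1/8$.
- Given distinct samples, their $\binom nk$ subsets of size $n-k$ are null with probability $2^{-\ell}$ each, pairwise independently. By Chebyshev's inequality, none is null with probability at most $2^\ell/\binom nk\le1/8$.
- Since $2^\ell\ge n^{k/2}/16$, some nonempty set of size at most $\delta$ is null with probability at most $U^\delta2^{-\ell}\le16(4/n^2)^{k/8}\le1/64$.

We can therefore fix labels with two properties. Distinct null sets differ in more than $\delta$ elements. With probability at least $1/2$, the samples are distinct and removing $k$ of them leaves a null set.

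*The instance.* Put
$$\lambda_*=\frac{\delta^{1/4}}{\sqrt n},\qquad\eta=\frac1{4\lambda_*n},\qquad r=\eta\sqrt\delta=\frac{\lambda_*}4.$$
Let $\mathcal C$ be the family of nonempty null sets of size at most $n$. For $A\in\mathcal C$, define $P_A=(\eta\mathbf 1_A,\,re_A)\in\mathbb R^U\times\mathbb R^{\mathcal C}$, and put $P_\emptyset=0$. Let
$$\mathcal K=\mathrm{conv}\{P_A:A\in\mathcal C\cup\{\emptyset\}\}\times[0,\tfrac12],$$
$$f\big((a,b,s),z\big)=-a_z+\frac1{2n}\sum_{i=1}^Ua_i+\big\|(b_A)_{A\not\ni z}\big\|_2-\frac{\lambda_*}4s.$$
The set $\mathcal K$ lies in the unit ball, and $f$ is convex and $3$-Lipschitz. Both the estimator and the excess risk separate into a part in $(a,b)$ and a part in $s$.

*Large $\lambda$.* If $\lambda>\lambda_*$, the estimator has $s=\lambda_*/(4\lambda)<1/4$. The population optimum has $s=1/2$, so the excess risk is at least $\lambda_*/16$.

*Small $\lambda$.* Let $\lambda\le\lambda_*$, and suppose the remaining samples form $A\in\mathcal C$. We show that the estimator has $(a,b)=P_A$.

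The norm term in the empirical loss is nonnegative and vanishes at $P_A$. It therefore suffices to show that $P_A$ minimizes the linear term plus the regularizer. Their derivative at $P_A$ in the direction $P_{A'}-P_A$, for any other vertex, is at least
$$\frac\eta{2n}|A\triangle A'|-\lambda\big(\eta^2|A\setminus A'|+r^2\big)\ge\Big(\frac\eta{2n}-2\lambda_*\eta^2\Big)|A\triangle A'|=0.$$
Here we used $r^2=\eta^2\delta\le\eta^2|A\triangle A'|$. By strong convexity, $P_A$ is the unique minimizer.

The $(a,b)$ part of the population loss is zero at the origin. At $P_A$ it equals
$$\eta|A|\Big(\frac1{2n}-\frac1U\Big)+r\Big(1-\frac{|A|}U\Big)\ge\frac r2=\frac{\lambda_*}8.$$
In both cases the excess risk is at least $\lambda_*/16$. ∎
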